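# Sharp Envelope Conditions for Uniform Laws of Averages under Absolute Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a permissible class of functions with mean zero under $P$, and let $F=\sup_{\mathcal F}|f|$. Suppose that
$$\Delta_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)\Big|$$
tends to zero in probability when the $X_i$ are i.i.d. with law $P$. Given a rate $b(k)\downarrow0$, let $k(m)$ be the least $k\ge 1$ with $mb(k)\le1$, and put
$$\kappa=\limsup_{m\to\infty}E[F;\ m<F\le mk(m)].$$
Then $\limsup_n\mathbb P\{\Delta_n>t\}\le\kappa/t$ for every process with marginals $P$ and mixing coefficients $\beta(k)\le b(k)$. A stationary process attains the constant $\kappa$ as $t\to\infty$. Hence the weak uniform law passes to all these processes if and only if $\kappa=0$. For classes obeying the i.i.d. strong uniform law, we also find the exact condition under which that law passes to all such processes, stationary or not.

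## 1 Introduction

A uniform law of averages asserts that the sample means of many functions approach their expectations simultaneously. Let $X_0,X_1,\dots$ have common distribution $P$ on a measurable space $(\mathcal X,\mathcal S)$, and let $\mathcal F$ be a class of integrable functions, centered to have mean zero. Write
$$\Delta_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)\Big|,\qquad F(x)=\sup_{f\in\mathcal F}|f(x)|.$$
We say that $\mathcal F$ satisfies the *strong uniform law* for $\{X_i\}$ if $\Delta_n\to0$ with probability one, and the *weak uniform law* if $\Delta_n\to0$ in probability.

For independent observations the strong law forces $EF<\infty$, but the weak law does not. For example, the truncations
$$f_r(x)=x\,I\{|x|\le r\},\qquad r=1,2,\dots,\tag{1}$$
satisfy the i.i.d. weak uniform law whenever $P$ is symmetric and $yP\{|x|>y\}\to0$.

Nobel and Dembo (1993) proved that, for a permissible class with an integrable envelope, the i.i.d. uniform law extends to every stationary absolutely regular process with the same marginal. No mixing rate is needed. They split a sample of size $mk$ into $k$ progressions of length $m$, with $m\beta(k)$ small. This controls a subsequence of sample sizes, and the subadditive ergodic theorem does the rest. That last step needs both integrability and stationarity.

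Here we determine how far each of these hypotheses can be relaxed, for each permissible class and each mixing rate. Theorem 1 concerns the weak law. It shows that the possible loss under dependence is measured exactly by the part of $EF$ lying between the levels $m$ and $mk$. Thus integrability cannot be weakened for any class unless a rate is imposed, and no rate short of finite dependence serves for all classes. Among regular tails, the critical size of $P\{F>y\}$ is $1/(y\log y)$ for polynomial mixing and $1/(y\log\log y)$ for geometric mixing. Theorem 2 gives the corresponding criterion for the strong law without stationarity.

Peligrad (2001) obtained an analogue of the Nobel–Dembo theorem under a modified $\phi$-mixing condition, and Karandikar and Vidyasagar (2002) obtained rates for families of processes. Saha, Basu and Datta (2020, Proposition 5.3) allow the class to vary with $n$, under a uniform integrability condition on the envelopes. Adams and Nobel (2010) and van Handel (2013) treat arbitrary ergodic processes under combinatorial conditions on the class. Adams and Nobel (2013) show that the i.i.d. law alone does not suffice in that generality. The positive results in these papers all concern bounded or integrable envelopes.

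For nonstationary real sequences, Berbee (1987) showed that $\sum\beta(k)/k<\infty$ is the optimal condition for the strong law in the bounded case. Rio (1995) gave a sufficient condition in the unbounded case. The sufficiency half of Theorem 2 is a short deduction from Rio's theorem. The main addition is that his condition is necessary for every marginal, class and rate.

Our examples repeat rare large values over long stretches of time. Doukhan, Massart and Rio (1994) used this idea to show that their central limit condition is optimal; see also Bradley (1997). We place the repetitions by a Poisson process, which lets us match an arbitrary marginal and respect an arbitrary rate.

## 2 Preliminaries

Throughout, $\mathcal F$ is permissible in the sense of Pollard (1984), so the suprema below are universally measurable. Countable classes are permissible. We fix an $\mathcal S$-measurable function equal to $F$ almost everywhere and denote it also by $F$.

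Let $\delta_x$ be the map $f\mapsto f(x)$, and let $\|\cdot\|$ be the supremum norm over $\mathcal F$. For an interval $I$ of integers put $S(I)=\sum_{i\in I}\delta_{X_i}$, and let $S_n=S([0,n))$. Then $\|\delta_x\|=F(x)$ and $\Delta_n=\|S_n\|/n$. We write $\delta^m_x=\delta_x\,I\{F(x)\le m\}$.

For a process $\{X_i\}_{i=-\infty}^\infty$, not necessarily stationary, define
$$\beta(k)=\sup_j\ \sup_A|\mu_{j,k}(A)-\mu'_{j,k}(A)|.$$
Here $\mu_{j,k}$ is the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$, and $\mu'_{j,k}$ is the product of their laws. Absolute regularity means that $\beta(k)\to0$.

A *rate* is a nonincreasing sequence $b(1),b(2),\dots$ in $[0,1]$ that tends to zero. Let $\mathcal M(P,b)$ be the family of processes for which every $X_i$ has law $P$ and $\beta(k)\le b(k)$ for all $k\ge1$. It contains the i.i.d. process. For integers $m\ge1$ set
$$k(m)=\min\{k\ge1: mb(k)\le1\},\qquad n(m)=mk(m),$$
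$$K(m)=E[F;\ m<F\le n(m)],\qquad \kappa=\limsup_{m\to\infty}K(m)\in[0,\infty].$$
The sequence $n(m)$ is strictly increasing, and $n(1)=1$.

For a given process let
$$p(t)=\limsup_{n\to\infty}\mathbb P\{\Delta_n>t\},\qquad t>0.$$
If $F<\infty$ almost everywhere, then
$$\limsup_{N\to\infty}\ \max_{\ell\le N}\mathbb P\{\|S_\ell\|>tN\}\le p(t).\tag{2}$$
Indeed, the probability in (2) is at most $\mathbb P\{\Delta_\ell>t\}$, and for fixed $\ell$ it tends to zero.

The following facts about independent sums are standard (cf. de Acosta (1981) and Ledoux and Talagrand (1991, Chapters 6 and 7)). We include the short proof.

**Lemma 1** *Suppose that $\mathcal F$ satisfies the weak uniform law for an i.i.d. sequence $\{Z_i\}$ with law $P$. Then $yP\{F>y\}\to0$ as $y\to\infty$, and*
$$v_m:=\frac1mE[F^2;F\le m]\to0,\qquad a_m:=\frac1m\max_{\ell\le m}E\Big\|\sum_{i<\ell}\delta^m_{Z_i}\Big\|\to0.$$

**Proof of Lemma 1:** Since $F(Z_n)\le\|S_n\|+\|S_{n+1}\|$, the function $F$ is finite almost everywhere. By (2),
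$$q_n(\epsilon):=\max_{\ell\le n}\mathbb P\{\|S_\ell\|>\epsilon n\}\to0\qquad\text{for each }\epsilon>0.$$
Ottaviani's inequality gives
$$\mathbb P\Big\{\max_{i<n}F(Z_i)>n\Big\}\le\mathbb P\Big\{\max_{\ell\le n}\|S_\ell\|>n/2\Big\}\le\frac{q_n(1/4)}{1-q_n(1/4)}\to0.$$
By independence, $nP\{F>n\}\to0$, which proves the first claim. It follows that $v_m\le m^{-1}\int_0^m2yP\{F>y\}\,dy\to0$.

For $\ell\le m$ let $T=m^{-1}\|\sum_{i<\ell}\delta^m_{Z_i}\|$. Then $\mathbb P\{T>\epsilon\}\le q_m(\epsilon)+mP\{F>m\}$. Deleting the $i$th term changes $T$ by at most $\|\delta^m_{Z_i}\|/m$, so the Efron–Stein inequality gives $\operatorname{Var}T\le v_m$. For large $m$, and all $\ell\le m$, the events $\{T\le\epsilon\}$ and $\{|T-ET|\le\epsilon\}$ therefore intersect. Hence $ET\le2\epsilon$. $\square$

Under the hypothesis of Lemma 1, integration by parts shows that
$$\kappa=\limsup_{m\to\infty}\int_m^{mk(m)}P\{F>y\}\,dy.\tag{3}$$

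## 3 Weak Uniform Laws for Absolutely Regular Processes

Two lemmas are needed. The first uses the progressions of Nobel and Dembo, but replaces the observations by independent ones one at a time. This is a form of the coupling of Berbee (1979) that requires no assumption on $(\mathcal X,\mathcal S)$.

**Lemma 2** *Under the hypothesis of Lemma 1, for each rate $b$ there are constants $\epsilon_m\to0$ such that*
$$E\Big\|\sum_{i\in I}\delta^m_{X_i}\Big\|\le\epsilon_m|I|$$
*for every process in $\mathcal M(P,b)$ and every interval $I$ with $|I|\ge n(m)$.*

**Proof of Lemma 2:** Split $I$ into its residue classes modulo $k=k(m)$. Let $Y_1,\dots,Y_\ell$ be the observations in one class, in order, so that $\ell\ge m$. Let $Z_1,\dots,Z_\ell$ be i.i.d. with law $P$ and independent of the process. For $0\le r\le\ell$ put
$$e_r=E\Big\|\sum_{i\le r}\delta^m_{Y_i}+\sum_{i>r}\delta^m_{Z_i}\Big\|.$$

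Fix $r\ge1$. Let $V=(Y_1,\dots,Y_{r-1},Z_{r+1},\dots,Z_\ell)$, and let $\sigma(V)$ be the sum of $\delta^m$ over the entries of $V$. Let $\mu$ and $\mu'$ be the laws of $(V,Y_r)$ and $(V,Z_r)$. Then
$$e_r-e_{r-1}=\int\big(\|\sigma(v)+\delta^m_x\|-\|\sigma(v)\|\big)\,d(\mu-\mu')(v,x).$$
The integrand is bounded in absolute value by $F(x)I\{F(x)\le m\}$. The positive and negative parts of $\mu-\mu'$ each have mass at most $b(k)\le1/m$, and each has $x$-marginal at most $P$. Therefore $e_r-e_{r-1}\le2d_m$, where
$$d_m=\int_0^m\min\{1/m,\,P\{F>y\}\}\,dy=\int_0^1\min\{1,\,mP\{F>mu\}\}\,du.$$
By Lemma 1 and dominated convergence, $d_m\to0$.

Dividing the independent sum into groups of at most $m$ terms gives $e_0\le\lceil\ell/m\rceil ma_m\le2\ell a_m$. Hence $e_\ell\le2\ell(a_m+d_m)$. Summing over the residue classes proves the lemma with $\epsilon_m=2(a_m+d_m)$. $\square$

The second lemma supplies all our examples. Suppose that each finite nonempty interval $I\subset\mathbb Z$ is assigned a measure $\nu_I$ on $\mathcal X$, and that for all $i\in\mathbb Z$ and $k\ge1$,
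$$\sum_{I\ni i}\nu_I\le P,\qquad\sum_{I\ni i,\,i+k}\nu_I(\mathcal X)\le\frac{b(k)}2.\tag{4}$$
Independently for each $I$, draw a Poisson number of points with mean $\nu_I(\mathcal X)$, the points being i.i.d. with law proportional to $\nu_I$. Each point $x$ defines a *run* $(I,x)$, which *covers* the sites of $I$.

By (4), each site is almost surely covered by finitely many runs. Among these, the run with the largest value of $F(x)$ *wins* the site. Ties are broken by independent uniform labels attached to the runs.

**Lemma 3** *There are independent random variables $W_i$, independent of the runs, for which the process*
$$X_i=\begin{cases}x&\text{if a run }(I,x)\text{ wins }i,\\ W_i&\text{if no run covers }i\end{cases}$$
*belongs to $\mathcal M(P,b)$. If $\nu_I$ depends only on $|I|$, the process is stationary.*

**Proof of Lemma 3:** Let $\pi_i(B)$ be the probability that $i$ is won by a run with value in $B$. By (4), $\pi_i\le P$ and $\pi_i(\mathcal X)\le1-e^{-1}$. Give $W_i$ the law $(P-\pi_i)/(1-\pi_i(\mathcal X))$. Then $X_i$ has law $P$. If $\nu_I$ depends only on $|I|$, the whole construction is shift invariant in law.

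Fix $j$ and $k$. The only ingredients shared by $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ are the runs covering both $j$ and $j+k$. Recompute the second sequence using an independent copy of this family of runs. The new sequence has the same law as the old one and is independent of $(X_i)_{i\le j}$. It equals the old one when the family and its copy are both empty. By (4), this fails with probability at most $b(k)$. Thus $\beta(k)\le b(k)$. $\square$

Our main result follows.

**Theorem 1** *Let $\mathcal F$ be a permissible class satisfying the weak uniform law for the i.i.d. process with marginal $P$, and let $b$ be a rate.*

*(a) Every process in $\mathcal M(P,b)$ satisfies $p(t)\le\kappa/t$ for all $t>0$.*

*(b) Some stationary process in $\mathcal M(P,b)$ satisfies*
$$\lim_{t\to\infty}t\,p(t)=\kappa.$$
*If $\kappa=\infty$, the process can be chosen so that $p(t)\ge1/9$ for all $t$.*

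*In particular, the weak uniform law holds for every stationary process in $\mathcal M(P,b)$ if and only if $\kappa=0$.*

Once the i.i.d. law is known, then, the structure of the class matters only through the tail of $F$. Formula (3) makes the constant easy to compute. If $b(k)=k^{-r}$ with $r>0$ and $P\{F>y\}\sim c/(y\log y)$, then $\kappa=c\log(1+1/r)$. If $b(k)=\rho^k$ with $0<\rho<1$ and $P\{F>y\}\sim c/(y\log\log y)$, then $\kappa=c$, whatever the value of $\rho$.

The proof does not use the existence of the means $Ef$. It therefore applies also to Feller's weak law for a single symmetric random variable.

**Proof:** (a) Given $n$, choose $m$ with $n(m)\le n<n(m+1)$. Then $m\to\infty$ with $n$. Unless some $F(X_i)$ with $0\le i<n$ exceeds $n$,
$$\|S_n\|\le\Big\|\sum_{i=0}^{n-1}\delta^m_{X_i}\Big\|+\sum_{i=0}^{n-1}F(X_i)\,I\{m<F(X_i)\le n\}.$$
Moreover, $E[F;m<F\le n]\le(m+1)P\{F>m\}+K(m+1)$. Lemma 2 and Markov's inequality give
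$$\mathbb P\{\Delta_n>t\}\le nP\{F>n\}+\frac{\epsilon_m+(m+1)P\{F>m\}+K(m+1)}t.$$
Now let $n\to\infty$ and apply Lemma 1.

(b) If $\kappa=0$, take the i.i.d. process. Suppose that $\kappa>0$. We shall repeat each value with $m<F\le n(m)$ just often enough for its run to have norm at least $n(m)$. The mass $K(m)$, which under independence is spread over many sample sizes, is then felt at a single one.

*Construction.* Choose $m_1<m_2<\cdots$, and write $k_j=k(m_j)$ and $n_j=n(m_j)$, in such a way that
$$0<K(m_j)\to\kappa,\qquad m_{j+1}\ge2n_j,\qquad m_jP\{F>m_j\}\le1/2.$$
The sets $A_j=\{m_j<F\le n_j\}$ are disjoint. For $x\in A_j$ let $L(x)=\lceil n_j/F(x)\rceil$, so that
$$L(x)\le k_j,\qquad L(x)F(x)\ge n_j.\tag{5}$$
Put $\theta_j=\min\{1,\,j/K(m_j)\}$ and define
$$\nu_I(B)=\frac1{|I|}\sum_j\theta_j\,P\big(B\cap A_j\cap\{L=|I|\}\big).$$

Each site lies in exactly $\ell$ intervals of length $\ell$, so the first condition in (4) holds. For the second, an interval containing $i$ and $i+k$ has length greater than $k$. By (5), only indices $j$ with $k_j>k$ contribute. If there are none, the sum is zero. Otherwise let $h$ be the first such index. Since $k<k(m_h)$, we have $m_hb(k)>1$, and the sum is at most
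$$P\{F>m_h\}\le\frac1{2m_h}<\frac{b(k)}2.$$
Lemma 3 now provides a stationary process $X$ in $\mathcal M(P,b)$.

*Frequency of runs.* Say that a run has *level $j$* if its value lies in $A_j$. The expected number of level $j$ runs starting at a given site is
$$\gamma_j=\theta_j\int_{A_j}L^{-1}\,dP.$$
On $A_j$ we have $F-F^2/n_j\le n_j/L\le F$. Since $\theta_jK(m_j)=\min\{K(m_j),j\}$ and $v_{n_j}\to0$,
$$n_j\gamma_j\le j,\qquad n_j\gamma_j\to\kappa.\tag{6}$$
For any fixed interval of length at most $k_j$, the expected number of runs of level at least $j$ that meet it is at most
$$\sum_{h\ge j}\big(P(A_h)+k_j\gamma_h\big)\le P\{F>m_j\}+\frac{2j+2}{m_j}\to0.\tag{7}$$
Here we used (6) together with $n_h\ge2^{h-j}n_j$ and $m_j\ge2^{j-1}$.

*The effect of one run.* We claim that, for all $s,t>0$,
$$p(t)\ge\lambda e^{-\lambda}-2\lambda\,p(s)\qquad\text{whenever }0<\lambda<\frac{\kappa}{t+3s}.\tag{8}$$
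Let $N=\lfloor n_j/(t+3s)\rfloor$. The expected number of level $j$ runs contained in $[0,N)$ is at least $(N-k_j)\gamma_j$. Since $k_j/n_j=1/m_j\to0$, (6) shows that this exceeds $\lambda$ for large $j$. Mark each of these runs independently, with a probability chosen to make the expected number of marked runs equal to $\lambda$. The marked and unmarked runs form independent Poisson families.

Let $X^0$ be the process built from the $W_i$ and the unmarked runs. Let $X^1$ be built from the same ingredients and one further independent run $(I,\xi)$, drawn from the normalized intensity of the marked runs. These processes have the conditional laws of $X$ given no marked run and given exactly one. Consequently, for every event $B$,
$$\mathbb P\{X\in B\}\ge e^{-\lambda}\,\mathbb P\{X^0\in B\},\qquad\mathbb P\{X\in B\}\ge\lambda e^{-\lambda}\,\mathbb P\{X^1\in B\}.\tag{9}$$

By (7), with probability tending to one, no unmarked run of level at least $j$ meets $I$. In that case $(I,\xi)$ wins every site of $I$. Using superscripts for the sums of the two processes, we then have
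$$S^1_N=S^0_N-S^0(I)+|I|\,\delta_\xi.$$
By (5), the last term has norm at least $n_j\ge(t+3s)N$. Thus $\|S^1_N\|>tN$ unless one of $\|S^0_N\|$ and $\|S^0(I)\|$ exceeds $sN$.

The interval $I$ is independent of $X^0$, and $X$ is stationary. By the first inequality in (9), each of these two exceptions has probability at most $e^\lambda\max_{\ell\le N}\mathbb P\{\|S_\ell\|>sN\}$. It follows from (2) that
$$\liminf_{j\to\infty}\mathbb P\{\|S^1_N\|>tN\}\ge1-2e^\lambda p(s).$$
The second inequality in (9) now gives (8).

*Conclusion.* If $\kappa=\infty$, take $\lambda=1$ and $s=t$ in (8) to obtain $p(t)\ge1/(3e)>1/9$. If $\kappa<\infty$, let $\lambda\uparrow\kappa/(t+3s)$, multiply by $t$, and use (a):
$$\liminf_{t\to\infty}t\,p(t)\ge\kappa\,(1-2p(s))\ge\kappa\,(1-2\kappa/s).$$
Let $s\to\infty$. Since $t\,p(t)\le\kappa$ by (a), the proof is complete. $\square$

The first corollary shows that the envelope hypothesis of Nobel and Dembo is needed for each individual class, even for convergence in probability.

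**Corollary 1** *Let $\mathcal F$ be a permissible class satisfying the i.i.d. weak uniform law under $P$. If $EF<\infty$, the strong uniform law holds for every stationary absolutely regular process with marginal $P$. If $EF=\infty$, there is such a process for which $\Delta_n$ is not bounded in probability.*

**Proof:** If $EF<\infty$, the i.i.d. convergence is almost sure by the result of Steele (1978) stated as Lemma 1 in Nobel and Dembo (1993). Their Theorem 1 then applies.

If $EF=\infty$, choose increasing integers $r(m)$ with $E[F;m<F\le mr(m)]\ge m$. Define a rate by
$$b(k)=\min\Big\{1,\ \frac2{\min\{m:r(m)>k\}}\Big\}.$$
For $m\ge2$ and $k<r(m)$ we have $mb(k)\ge2$. Hence $k(m)\ge r(m)$, so $\kappa=\infty$ and Theorem 1(b) applies. $\square$

The second corollary fixes the rate and lets the marginal and the class vary.

**Corollary 2** *If $b(k)=0$ for some $k$, then every permissible class satisfying the i.i.d. weak uniform law under $P$ satisfies it throughout $\mathcal M(P,b)$. For every other rate $b$, there is a symmetric law $P$ on $\mathbb R$ such that the class (1) satisfies the i.i.d. weak uniform law, while $\Delta_n$ is not bounded in probability for some stationary process in $\mathcal M(P,b)$.*

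**Proof:** If $b(k)=0$, then $K(m)\le kmP\{F>m\}\to0$, and Theorem 1(a) applies.

Otherwise $k(m)\to\infty$. The class (1) has $F(x)=|x|$. Let $P$ be the symmetric law with
$$P\{F>y\}=\frac1{y\sqrt{1+\log k(m)}}\qquad\text{for }n(m)\le y<n(m+1),\ m\ge1.$$
Then $yP\{F>y\}\to0$, and hence $v_n\to0$.

Take an i.i.d. sample $Z_0,\dots,Z_{n-1}$, condition on its absolute values, and order it by them. The sums $\sum_if_r(Z_i)$ are then partial sums of independent symmetric terms. The inequalities of Lévy and Chebyshev give
$$\mathbb P\{\Delta_n>\epsilon\}\le2\,\mathbb P\Big\{\Big|\sum_{i<n}Z_i\Big|>\epsilon n\Big\}\le2nP\{F>n\}+2v_n/\epsilon^2\to0.$$
On the other hand, the integral in (3) is at least $\log k(m)/\sqrt{1+\log k(m)}$. Thus $\kappa=\infty$, and Theorem 1(b) applies. $\square$

## 4 Strong Uniform Laws for Nonstationary Processes

Theorem 1 gives the same criterion for the weak law with or without stationarity. For the strong law the two cases differ. For a nonnegative random variable $G$, let
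$$Q_G(u)=\inf\{y\ge0:\mathbb P\{G>y\}\le u\},\qquad H_G(v)=\int_0^vQ_G(u)\,du.$$
We use the following theorem of Rio (1995); see also Rio (2017, Chapter 3). Rio assumes only strong mixing, and writes his condition as $\int_0^1Q_G(u)\log(1+\alpha^{-1}(u))\,du<\infty$. The hypotheses below imply it.

**Lemma 4** *Let $Y_0,Y_1,\dots$ be real random variables with $\beta(k)\le b(k)$ for all $k$. Suppose that $\mathbb P\{|Y_i|>y\}\le\mathbb P\{G>y\}$ for all $i$ and $y$, where $EG<\infty$ and $\sum_kH_G(b(k))/k<\infty$. Then $n^{-1}\sum_{i<n}(Y_i-EY_i)\to0$ with probability one.*

**Theorem 2** *Let $\mathcal F$ be a permissible class satisfying the strong uniform law for the i.i.d. process with marginal $P$, and let $b$ be a rate. The strong uniform law holds for every process in $\mathcal M(P,b)$ if and only if*
$$\sum_{k=1}^\infty\frac1k\int_0^{b(k)}Q_F(u)\,du<\infty.\tag{10}$$
*If (10) fails, some process in $\mathcal M(P,b)$ has $\limsup_n\Delta_n>0$ with probability one.*

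For $b(k)=k^{-r}$, condition (10) amounts to $EF\log^+F<\infty$. For $b(k)=\rho^k$, it amounts to $EF\log^+\log^+F<\infty$. Thus, even under geometric mixing, stationarity in the Nobel–Dembo theorem cannot be replaced by equality of the marginals.

**Proof:** The i.i.d. strong law implies that $F(Z_n)/n\to0$ almost surely, so $EF<\infty$ by the Borel–Cantelli lemma. We may assume that $EF>0$.

Suppose that (10) holds. As $H_F(v)\ge vEF$, we also have $\sum b(k)/k<\infty$. Fix $m$ and a process in $\mathcal M(P,b)$, and let
$$Y_l=\frac1{n(m)}\Big\|\sum_{i=ln(m)}^{(l+1)n(m)-1}\delta^m_{X_i}\Big\|,\qquad l\ge0.$$
These variables are bounded by $m$, their mixing coefficients are at most $b(k)$, and $EY_l\le\epsilon_m$ by Lemma 2. Apply Lemma 4 to them with $G=m$, and to the variables $F(X_i)I\{F(X_i)>m\}$ with $G=F$. The truncated sum over an incomplete final block has norm at most $m\,n(m)$. Hence, with probability one,
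$$\limsup_{n\to\infty}\Delta_n\le\epsilon_m+E[F;F>m].$$
The right side tends to zero as $m\to\infty$.

Now suppose that (10) fails. Grouping its terms dyadically gives $\sum_rH_F(b(2^r))=\infty$. After multiplying the class by a constant, we may assume that $P\{F>1\}>0$. By the randomized quantile transform, there are random variables $\xi$ with law $P$ and $U$ uniform on $(0,1)$ such that $F(\xi)=Q_F(U)$ almost surely. For $0\le r\le j$ define
$$D_{j,r}=\{U\le b(2^r),\ 2^{j-r}\le F(\xi)<2^{j-r+1}\}.$$
Divide the window $J_j=[2^j,2^{j+1})$ into $2^{j-r}$ consecutive intervals of length $2^r$. For each such interval $I$ put
$$\nu_I(B)=\tfrac12\,\mathbb P(\{\xi\in B\}\cap D_{j,r}),$$
and let $\nu_I=0$ for all other intervals.

For fixed $j$ the events $D_{j,r}$ are disjoint, which gives the first condition in (4). If $2^r>k$, then $D_{j,r}\subset\{U\le b(k)\}$, which gives the second. Let $X$ be the process of Lemma 3.

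The numbers of runs in the windows $J_j$ are independent Poisson variables, with means
$$\lambda_j=\tfrac12\sum_{r\le j}2^{j-r}\,\mathbb P(D_{j,r})\le\tfrac12EF.$$
Interchanging the order of summation yields
$$\sum_j\lambda_j\ge\tfrac14\sum_rE[F(\xi);\ U\le b(2^r),\ F(\xi)\ge1].$$
Once $b(2^r)<P\{F>1\}$, the $r$th expectation equals $H_F(b(2^r))$. So $\sum\lambda_j=\infty$, and since the $\lambda_j$ are bounded, $\sum\lambda_je^{-\lambda_j}=\infty$.

By the Borel–Cantelli lemma, with probability one infinitely many windows contain exactly one run. Suppose that $J_j$ does, and that the run occupies $[a,a')$ with $a'-a=2^r$. Its value $x$ satisfies $F(x)\ge2^{j-r}$, so
$$\|S_{a'}-S_a\|=2^rF(x)\ge2^j.$$
As $a<a'\le2^{j+1}$, one of $\Delta_a$ and $\Delta_{a'}$ is at least $1/4$. Hence $\limsup_n\Delta_n\ge1/4$ with probability one. $\square$

## References

Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 1345–1367.

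Adams, T. M. and Nobel, A. B. (2013). A counterexample concerning the extension of uniform strong laws to ergodic processes. *IMS Collections* 9, 1–4.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* 10, 507–555.

de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9, 157–161.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Karandikar, R. L. and Vidyasagar, M. (2002). Rates of uniform convergence of empirical means with mixing processes. *Statist. Probab. Lett.* 58, 297–307.

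Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* 17, 169–172.

Peligrad, M. (2001). A note on the uniform laws for dependent processes via coupling. *J. Theoret. Probab.* 14, 979–988.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 918–937.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Saha, A., Basu, S. and Datta, A. (2020). Random forests for dependent data. arXiv:2007.15421.

Steele, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.* 6, 118–127.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155, 911–934.
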